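\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bK}{\bar K}
\newcommand{\Bc}{\mathcal{B}_c^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\texttt{Probe}}
\newcommand{\Hull}{\texttt{Hull}}
\newcommand{\Range}{\texttt{Range}}
\newcommand{\GCTB}{\texttt{GCTB}}

\title{Minimax Rates for the Concave Thresholding Bandit Problem\\ on Multidimensional Grids}
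\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Thresholding Bandit Problem when the arms form the grid $[K]^d$ and their means are concave. For $d=1$, Cheshire, M\'enard and Carpentier showed that the minimax regret with budget $T$ is $\sqrt{\log\log K/T}$. We determine it for every $d\ge2$, for all $K$ and $T$, up to constants that depend only on $d$. There is a transition at $T_K=K^{d(d+3)/(d+1)}\log K$. The rate is (i) $\sqrt{K^{d(d-1)/(d+1)}\log K/T}$ above $T_K$, and (ii) $(\log T\,\log^{d-1}(eT_K/T)/T)^{2/(d+3)}\wedge1$ below $T_K$. In the plane, for instance, concavity replaces the $K^2$ arms by $K^{2/3}$ effective arms, and learning begins at budget $\log K\log\log K$. Both rates follow from one formula: the sample complexity at precision $\eps$ and confidence $1-\delta$ is of order $m^{d-1}\log(m/\delta)/\eps^2$, where $m=\eps^{-1/2}\log(1+K^{d/(d+1)}\sqrt\eps)$. The main tool is a multidimensional noisy binary search which pulls only lattice points and finds an extreme point of the level set at logarithmic cost.
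\end{abstract}

\section{Introduction}

In the Thresholding Bandit Problem (\emph{TBP}) a learner draws $T$ samples, one at a time, from a collection of unknown distributions called arms. It must then say which arms have a mean above a threshold $\tau$ \citep{chen,locatelli}. Its simple regret is the largest distance to $\tau$ among the means of the arms that it labels wrongly.

\citet{cmc20} asked how a shape constraint on the means changes the minimax regret, and answered the question for $K$ arms on a line. Their most striking result concerns concave means, for which the rate drops from $\sqrt{K\log K/T}$ to $\sqrt{\log\log K/T}$. The problem dependent regime, again on a line, is treated by \citet{cmc21}. The former paper points out, in its Appendix A, that such fast rates are peculiar to one dimension, and does not determine the rates in higher dimension. Yet an arm is often a combination of several quantities, such as the doses of $d$ drugs.

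We solve the concave problem on $[K]^d$ for every fixed $d\ge2$. The level set is now a lattice polytope rather than an interval, and two regimes appear.

\paragraph{Large budgets.} Ignoring concavity gives the rate $\sqrt{K^d\log K/T}$. Treating each row of the grid separately with the one dimensional algorithm replaces $K^d$ by $K^{d-1}$, up to logarithms. We know of no better earlier bound in this regime. We show that the minimax rate is $\sqrt{K^{d(d-1)/(d+1)}\log K/T}$. The exponent is that of the largest number of vertices of a lattice polytope in $[K]^d$ \citep{andrews,bl98}. So the problem is as hard as an unstructured problem with that many arms, and not knowing where the vertices are costs only a constant factor.

\paragraph{Small budgets.} On a line, the regret becomes small once $T$ is large compared with $\log\log K$. We show that in dimension $d$ the critical budget is $(\log K)^{d-1}\log\log K$, and we find the rate all the way from this budget to the previous regime. The factor $(\log K)^{d-1}$ comes from the corners of the cube, near which a bounded concave function can vary on many scales. The same geometry produces a power $d-1$ of a logarithm in the theory of random polytopes \citep{bl88}.

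\paragraph{A continuum of arms.} For concave $\beta$-H\"older means on $[0,1]^d$, the remark of \citet{cmc20} anticipates a rate that depends on both $\beta$ and $d$. Our method gives the minimax rate $(\log T/T)^{2/(d+3)}$ for every $\beta\in(0,1]$. Thus $\beta$ affects only the constants.

\begin{table}[h]
\centering
\def\arraystretch{2}
\begin{tabular}{c||c|c|c}
 & $[K]^d$, $T\le T_K$ & $[K]^d$, $T\ge T_K$ & $[0,1]^d$, $\beta$-H\"older\\ \hline\hline
$d=1$ & \multicolumn{2}{c|}{$\sqrt{\frac{\log\log K}{T}}\wedge1$} & $\sqrt{\frac{\log\log T}{T}}$\\ \hline
$d\ge2$ & $\Big(\frac{\log T\,\log^{d-1}(eT_K/T)}{T}\Big)^{\frac2{d+3}}\wedge1$ & $\sqrt{\frac{K^{d(d-1)/(d+1)}\log K}{T}}$ & $\big(\frac{\log T}{T}\big)^{\frac2{d+3}}$
\end{tabular}
\caption{Minimax regret under concavity, with $T_K=K^{d(d+3)/(d+1)}\log K$. The first row is due to \citet{cmc20}. The second row is proved here.}
\label{tab}
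\end{table}

\paragraph{Organisation of the paper.} Table~\ref{tab} collects the rates. Section~\ref{sec:form} fixes the setting. Section~\ref{sec:rates} states the theorems and compares them with earlier work. Section~\ref{sec:alg} describes the algorithm. All proofs are in the Appendix.

\section{Problem formulation}\label{sec:form}

Let $d\ge2$ and $K\ge3$. Each arm $x\in[K]^d=\{1,\dots,K\}^d$ has an unknown distribution on $[0,1]$ with mean $\mu(x)$. At each round the learner selects an arm and receives a fresh sample from it. At the end it gives every arm a label in $\{-1,+1\}$. The correct label of $x$ is $+1$ exactly when $\mu(x)\ge\tau$, and the simple regret is
\[
R=\sup\{|\mu(x)-\tau|:\ x\text{ is wrongly labelled}\},\qquad \sup\emptyset=0 .
\]
We state the minimax results for $\tau=1/2$. The upper bounds hold for every $\tau\in[0,1]$.

\paragraph{Concave case.} We write $\Bc$ for the set of problems in which $\mu$ is the restriction to $[K]^d$ of a concave function $f$ on $[1,K]^d$. For $d=1$ this is the usual notion of a concave sequence. We take for $f$ the least concave majorant of $\mu$, which is continuous and has values in $[0,1]$. The learner cannot sample $f$ outside the grid.

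\paragraph{Minimax expected regret.} We write $\bar R^*_T(\Bc)$ for the infimum, over strategies that use at most $T$ samples, of $\sup_{\Bc}\EE[R]$.

\paragraph{Fixed confidence.} A strategy that chooses when to stop is $(\eps,\delta)$-PAC if $\PP(R>\eps)\le\delta$ on every problem of the class. We write $N^*(\eps,\delta)$ for the infimum, over such strategies, of the worst case expected number of samples.

\paragraph{Notation.} The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on $d$. The Euclidean norm is $|\cdot|$, and $h_P(u)=\max_{x\in P}\ip ux$. For $\eps\in(0,1]$ we set
\[
\bK=K^{d/(d+1)},\qquad m=m(\eps)=\frac{\log(1+\bK\sqrt\eps)}{\sqrt\eps}.
\]
The function $m(\eps)$ is non-increasing and $\sqrt\eps\,m(\eps)$ is non-decreasing. Moreover
\begin{equation}\label{eq:m}
m\ge\log(1+\bK)>1.1,\qquad m\asymp(\bK\wedge\eps^{-1/2})\big(1+\log_+(\bK\sqrt\eps)\big).
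\end{equation}

\section{Minimax expected regret on the grid}\label{sec:rates}

Theorem~\ref{thm:budget} gives the minimax regret. It is proved in Appendix~\ref{app:budget}.

\begin{theorem}\label{thm:budget}
Let $d\ge2$, $K\ge3$, $T\ge2$ and $T_K=K^{d(d+3)/(d+1)}\log K$. Then
\[
\bar R^*_T(\Bc)\asymp
\begin{cases}
\left(\dfrac{\log T\,\log^{d-1}(eT_K/T)}{T}\right)^{2/(d+3)}\wedge1&\text{if }T\le T_K,\\[4mm]
\sqrt{\dfrac{K^{d(d-1)/(d+1)}\log K}{T}}&\text{if }T\ge T_K.
\end{cases}
\]
The upper bound is achieved by the fixed budget form of \GCTB{} in Section~\ref{sec:alg}.
\end{theorem}

We deduce it from the following result, in which both regimes are covered by one expression. The proof is in Appendix~\ref{app:conf}, see Propositions~\ref{prop:lower} and~\ref{prop:upper}.

\begin{theorem}\label{thm:conf}
For every $d\ge2$ there is $\eps_0>0$ such that, for all $K\ge3$, $\eps\le\eps_0$ and $\delta\le1/4$,
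\[
N^*(\eps,\delta)\asymp\frac{m(\eps)^{d-1}}{\eps^2}\,\log\frac{m(\eps)}{\delta}.
\]
The algorithm \GCTB{} achieves the upper bound with a deterministic bound on its number of samples.
\end{theorem}

Two classical quantities are contained in $m^{d-1}$. For $\eps\le\bK^{-2}$ it is of order $K^{d(d-1)/(d+1)}$, the bound of \citet{andrews}. For larger $\eps$ its polynomial part is $\eps^{-(d-1)/2}$, the number of facets needed to approximate a convex body \citep{dudley}. These geometric results describe the size of the answer, but they do not say how to find it. Indeed, from membership queries alone, even without noise, a level set reduced to one point takes of order $K^d$ queries to find. An optimal algorithm must therefore use the values of the means.

The closest work on multidimensional level sets that we know of is that of \citet{bachoc}, where the domain is $[0,1]^d$ and evaluations are noiseless. They obtain the complexity $\eps^{-d/\beta}$ for H\"older functions, and faster rates for smooth convex functions with a non-degenerate level set. Noisy zeroth order convex optimisation \citep{ny,agarwal,carpentier} is also set in a continuous domain. Its methods evaluate the function at auxiliary points, which in general are not arms of our problem. On the lattice, logarithmic query bounds are known with exact first order information \citep{basu} and with exact comparisons \citep{veselov}. Theorem~\ref{thm:conf} needs a procedure that tolerates noise, stays on the lattice, and spends only one logarithm on the search and the confidence together. This is Proposition~\ref{prop:probe} below.

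Theorem~\ref{thm:holder} transfers the method to a continuum of arms. It is proved in Appendix~\ref{app:holder}.

\begin{theorem}\label{thm:holder}
Let $d\ge2$, $\beta\in(0,1]$ and $L\ge1$. Let the set of arms be $[0,1]^d$, and consider the problems whose mean function is concave and satisfies $|\mu(x)-\mu(y)|\le L\|x-y\|_\infty^\beta$. For $T\ge2$ the minimax expected regret is of order $(\log T/T)^{2/(d+3)}$, up to constants that depend on $d$, $\beta$ and $L$.
\end{theorem}

\section{A minimax optimal algorithm}\label{sec:alg}

The algorithm has three layers. \Probe{} finds an extreme point of the level set in a given direction. \Hull{} uses \Probe{} to recover the level set inside one box. \GCTB{} (Grid Concave Thresholding Bandits) decides on which boxes \Hull{} must be run. We use two published facts on lattice points.

\begin{fact}[\citealp{doignon}]\label{fact:doignon}
Consider a finite family of convex subsets of $\R^d$. If every subfamily with at most $2^d$ members has a common point in $\Z^d$, then so does the whole family.
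\end{fact}

\begin{fact}[\citealp{bl98}; \citealp{andrews}, for vertices]\label{fact:faces}
Let $r\ge2$. A polytope in $\R^r$ with vertices in $\Z^r$ and volume $V>0$ has at most $C_rV^{(r-1)/(r+1)}$ faces of each dimension, where $C_r$ depends only on $r$.
\end{fact}

\subsection{Finding an extreme point}

A binary search relies on the fact that any measure on a line has a median. The next lemma is our substitute in dimension $d$. Write $\tilde y=(y,1)\in\R^{d+1}$.

\begin{lemma}\label{lem:cut}
There is $\kappa=\kappa(d)\in(0,1)$ with the following property. For every finitely supported probability measure $\rho$ on $\Z^d$ there are $n\le d+1$ points $z_1,\dots,z_n\in\Z^d\cap\conv(\supp\rho)$, numbers $a_1,\dots,a_n>0$ and sets $Y_1,\dots,Y_n\subset\supp\rho$, each of mass at least $\kappa$, such that for every $j$ and every $y\in Y_j$,
\begin{equation}\label{eq:cut}
a_j\tilde z_j=t\,\tilde y+\sum_{i\ne j}\lambda_ia_i\tilde z_i\qquad\text{for some }t>0\text{ and }\lambda_i\ge0\text{ with }\sum_{i\ne j}\lambda_i\le1-\kappa .
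\end{equation}
\end{lemma}

Suppose that all the $\mu(z_i)$ are below a level $b$, and let $j$ maximise $a_j(b-\mu(z_j))$. Then \eqref{eq:cut} and concavity force $\mu<b$ on all of $Y_j$. The slack $\kappa$ lets this conclusion survive estimation errors. Discarding the cone behind the worst vertex of a simplex is an old idea in derivative-free optimisation \citep{ny}. What the lemma adds is that the simplex can have lattice vertices while every cone has constant mass, however irregular $\rho$ is. Its proof uses radial isotropic position \citep{barthe,forster}, which \citet{hopkins} applied to point location.

\paragraph{\Probe{} algorithm.} The inputs are a set $Q\subset[K]^d$ of candidates, a direction $u\in\R^d$, a level $b\in\R$, and parameters $\eps\in(0,1]$ and $\delta\in(0,1/4]$. If $Q$ is empty it returns $\bot$. Otherwise set
\[
r=\lceil\log(|Q|/\delta)\rceil,\qquad k=\lceil r/2\rceil,\qquad T_1=\lceil8r/\kappa\rceil,\qquad T_2=\lceil C_0/\eps^2\rceil,
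\]
where $C_0$ is a large constant that depends only on $d$. Every candidate starts with weight $1$, and a list starts empty. The following round is played $T_1$ times.
\begin{enumerate}
\item Choose $s$ such that each of $Q^+=\{y\in Q:\ip uy\ge s\}$ and $Q^-=\{y\in Q:\ip uy\le s\}$ carries at least half of the weight.
\item Apply Lemma~\ref{lem:cut} to the normalised weights on $Q^+$. Pull each $z_j$ exactly $T_2$ times, and let $\hat\mu_j$ be the mean of these samples.
\item If some $\hat\mu_j\ge b-\eps/2$, append one such $z_j$ to the list and halve the weights on $Q^-$. Otherwise choose $j$ maximising $a_j(b-\hat\mu_j)$ and halve the weights on $Y_j$.
\end{enumerate}
If the final list has fewer than $k$ entries, return $\bot$. Otherwise keep the $k$ entries with the largest values of $\ip u\cdot$, counting repetitions. Return a point of $\Z^d$ that lies in the convex hull of every sublist obtained by deleting fewer than $k/2^d$ of these entries. Any $2^d$ such sublists share an entry, so this point exists by Fact~\ref{fact:doignon}.

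Multiplicative weights are standard in noisy binary search \citep{bz,kk,gp}. The last step is a lattice centerpoint \citep{basu}. It plays the role of the median in the \texttt{Choose} routine of \citet{cmc20}.

\begin{proposition}\label{prop:probe}
\Probe{} uses $\lesssim\eps^{-2}\log(|Q|/\delta)$ samples, and returns $\bot$ or a point $x\in\Z^d\cap\conv Q$. On any problem in $\Bc$, with probability at least $1-\delta$ it \emph{succeeds}, meaning that:
\begin{itemize}
\item[(i)] if a point $x$ is returned, then $\mu(x)\ge b-\eps$;
\item[(ii)] for every $y\in Q$ with $\mu(y)\ge b$, a point $x$ is returned and $\ip ux\ge\ip uy$.
\end{itemize}
\end{proposition}

\subsection{Recovering the level set in a box}

\paragraph{\Hull{} algorithm.} A \emph{box} is a product of $d$ intervals of $[K]$. The inputs are a box $B$, candidates $Q\subset B$, and parameters $b,\eps,\delta$, which are passed to every call of \Probe{}. The algorithm maintains a growing polytope $P$ and a shrinking set $Q$. It first calls \Probe{} on $Q$ with $u=0$. If the answer is $\bot$ it returns $\emptyset$. If the answer is $x$ it sets $P=\{x\}$. It then performs steps of the following form.

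\begin{quote}
\emph{Step in direction $u$.} Call \Probe{} on the current $Q$ with direction $u$. If it returns $x$ with $\ip ux>h_P(u)$, replace $P$ by $\conv(P\cup\{x\})$. Then delete from $Q$ every $y$ with $\ip uy>h_P(u)$.
\end{quote}

There are two ways to choose the directions. Both return the final set $Q$.

\emph{Exact mode.} Repeat the following while $Q\not\subset P$.
\begin{itemize}
\item If $Q\not\subset\aff P$, take $v$ such that $\ip v\cdot$ is constant on $P$ but not on $P\cup Q$. Perform a step in direction $v$ and a step in direction $-v$.
\item Otherwise take an inequality $\ip v\cdot\le h_P(v)$ that defines a facet of $P$ within $\aff P$ and is violated by a point of $Q$. Perturb $v$ to a vector $u$ such that $\ip u\cdot$ is injective on $B$ and $\ip vx<\ip v{x'}$ implies $\ip ux<\ip u{x'}$ for $x,x'\in B$. Perform a step in direction $u$.
\end{itemize}

\emph{Approximate mode.} Here the coordinates are first translated and rescaled, in a way supplied with the input, so that
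\begin{equation}\label{eq:lip}
B\subset\prod_{l=1}^d[0,s_l]\ \text{ with all }s_l\le1,\qquad f\text{ is $1$-Lipschitz on $\conv B$ for }\|\cdot\|_1 .
\end{equation}
Let $y\in Q$ be farthest from $P$ for $\|\cdot\|_1$, at distance $D$. If $Q$ is empty or $D\le\eps$, stop. Otherwise take $u$ with $\|u\|_\infty=1$ and $\ip uy-h_P(u)=D$, perform a step in direction $u$, and repeat.

The two modes are variants of polytope probing \citep{dey} and of the sandwich method \citep{rote}. The difference is that the answers of \Probe{} need not be consistent with any fixed set, since arms close to the level $b$ can be accepted in one call and rejected in the next. Deleting candidates after each step restores consistency.

\begin{proposition}\label{prop:hull}
Whatever the samples, the number of calls that \Hull{} makes to \Probe{} is
\[
\lesssim|B|^{(d-1)/(d+1)}\ \text{ in exact mode},\qquad \lesssim\big(\eps\vee\min_ls_l\big)^{1/4}\eps^{-(d-1)/2}\ \text{ in approximate mode}.
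\]
If all the calls succeed, the output contains every initial candidate of mean at least $b$, and all its elements have mean at least $b-2\eps$.
\end{proposition}

\subsection{The whole grid}\label{sec:grid}

\paragraph{Dyadic boxes.} Split $\{k\in[K]:k\le(K+1)/2\}$ into $\{1\}$ and the non-empty intervals defined by $2^i\le k-1<2^{i+1}$, $i\ge0$. Split the rest of $[K]$ into $\{K\}$ and the non-empty intervals defined by $2^i\le K-k<2^{i+1}$. Such an interval $I$ has scale $\lambda(I)=2^i$, and $\lambda(\{1\})=\lambda(\{K\})=1$. Number the intervals $I_j$ from left to right by consecutive integers, with $I_0$ the last one in the left half. There are $\lesssim\log K$ of them, and
\begin{equation}\label{eq:scale}
|I_j|\le\lambda(I_j)\lesssim K2^{-|j|}.
\end{equation}
The boxes $B_j=I_{j_1}\times\dots\times I_{j_d}$ partition the arms. A \emph{column} is a set $A\times[K]$ whose \emph{base} $A$ is a product of $d-1$ of the intervals.

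Apart from $\{1\}$ and $\{K\}$, an interval $I$ is at distance at least $\lambda(I)$ from both $1$ and $K$. The slopes on $\conv I$ of a concave function $[1,K]\to[0,1]$ lie between those of the two adjacent chords of length $\lambda(I)$. They are therefore at most $1/\lambda(I)$ in absolute value. So \eqref{eq:lip} holds on $B_j$, with all $s_l=1$, in the coordinates $(x_l-\min I_{j_l})/\lambda(I_{j_l})$.

\paragraph{The net.} Let $G\subset[K]$ contain, for each interval $I$, its two endpoints and every $\lceil\eps\lambda(I)/d\rceil$-th integer starting from the left endpoint. Every arm $x$ then has a representative $x^\circ\in G^d$ in the same box, with
\begin{equation}\label{eq:net}
|\mu(x)-\mu(x^\circ)|\le\eps,\qquad\text{and}\qquad|G|\lesssim K\wedge\frac{\log K}{\eps}.
\end{equation}

\paragraph{\GCTB{} algorithm.} The inputs are $\tau\in\R$, $\eps\in(0,1]$ and $\delta\le1/4$. Let $N=\lceil C_1m(\eps)^{d-1}\rceil$, where $C_1$ is a large constant that depends only on $d$. All calls to \Probe{} use the parameters $\eps$ and $\delta/N$. If more than $N$ calls are requested, the algorithm stops and outputs arbitrary labels.

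We write $\Range(Q,b)$ for the real interval $[x^-_d,x^+_d]$, where $x^\pm$ is the answer of \Probe{} on $Q$ at level $b$ in direction $\pm e_d$. This interval is empty if an answer is $\bot$ or if $x_d^->x_d^+$.
\begin{enumerate}
\item For every column $A\times[K]$, compute
\[
J^{\rm out}_A=\Range\big((A\times[K])\cap G^d,\ \tau+\eps\big),\qquad J^{\rm in}_A=\bigcap_{c\text{ corner of }A}\Range\big(\{c\}\times G,\ \tau\big).
\]
\item Consider each box $A\times I$ of the partition. If $\conv I$ does not meet $J^{\rm out}_A$, label all its arms $-1$. Otherwise, if $I\subset J^{\rm in}_A$, label all its arms $+1$. The remaining boxes are called \emph{open}.
\item On each open box $B$ run \Hull{} with candidates $B\cap G^d$ and level $\tau$. Use the exact mode if $|B|\le\eps^{-(d+1)/2}$, and the approximate mode otherwise. Label $x\in B$ by $+1$ exactly when $x^\circ$ is in the output.
\end{enumerate}

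\paragraph{Fixed budget form.} Given $\eps$, consider the scales $\eps_{(i)}=2^i\eps\le1$, $i\ge0$. At scale $i$ run an $(\eps_{(i)},4^{-i-1})$-PAC instance of \GCTB{} twice, with thresholds $\tau+\eps_{(i)}$ and $\tau-\eps_{(i)}$. This scale \emph{decides} $+1$ for an arm if the first run labels it $+1$. Failing that, it decides $-1$ if the second run labels it $-1$. Each arm receives the decision of the largest scale that decides it, and an arbitrary label if there is none. The value of $\eps$ is chosen from $T$ in Appendix~\ref{app:budget}.

\appendix

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

We prove the lower bound first, and then analyse \GCTB.

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
There is $\eps_0=\eps_0(d)>0$ such that $N^*(\eps,\delta)\gtrsim m^{d-1}\log(m/\delta)/\eps^2$ for all $\eps\le\eps_0$ and $\delta\le1/4$.
\end{proposition}

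The hard arms lie close to a surface $x_1\cdots x_d=\text{constant}$. For $p\in(0,\infty)^d$ let
\[
g_p(x)=\frac1d\sum_{l=1}^d\frac{x_l}{p_l},
\]
so that $g_p(p)=1$ and $g_p\ge0$ on the positive orthant.

\begin{lemma}\label{lem:points}
There is $c_1=c_1(d)\in(0,1)$ such that, for all integers $n\ge1$ and $K\ge2n$, some set $S\subset\{n+1,\dots,K\}^d$ satisfies
\[
|S|\gtrsim\big(n^{d/(d+1)}\log(K/n)\big)^{d-1},\qquad g_p(q)\ge1+c_1n^{-2d/(d+1)}\quad\text{for all distinct }p,q\in S .
\]
\end{lemma}

\begin{proof}
Let $r=cn^{1/(d+1)}$, where $c\in(0,1/2]$ will be small, and let $w=r^2/(24n^2)$. Call $p\in\{n+1,\dots,2n\}^d$ \emph{generic} if no $v\in\Z^d\setminus\{0\}$ satisfies
\begin{equation}\label{eq:generic}
\|v\|_\infty\le r\qquad\text{and}\qquad\Big|\sum_l\frac{v_l}{p_l}\Big|\le\frac{(d+1)r^2}{n^2}.
\end{equation}
Fix $v$ with $\|v\|_\infty=|v_k|=s\in[1,r]$, and fix all coordinates of $p$ except $p_k$. The term $v_k/p_k$ is monotone in $p_k$, with increments of size at least $s/(4n^2)$. So at most $1+8(d+1)r^2/s\lesssim r^2/s$ values of $p_k$ satisfy \eqref{eq:generic}. There are $\lesssim s^{d-1}$ vectors $v$ of norm $s$. Since $d\ge2$, the number of non-generic points is
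\[
\lesssim n^{d-1}r^2\sum_{1\le s\le r}s^{d-2}\le n^{d-1}r^{d+1}=c^{d+1}n^d .
\]
We fix $c$ so that at least half of the points are generic.

The function $\phi(p)=\sum_l\log p_l$ varies by at most $d$ over these points. Hence there is a set $S_0$ of generic points on which $\phi$ varies by at most $w$, with
\[
|S_0|\gtrsim n^dw\gtrsim n^{d(d-1)/(d+1)} .
\]
Distinct $p,q\in S_0$ satisfy $\|p-q\|_\infty>r$. Otherwise $v=q-p$ would satisfy \eqref{eq:generic}, because $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$ gives $|\sum_lv_l/p_l|\le w+dr^2/n^2$.

Let $H=\lfloor\log_4(K/(2n))\rfloor$. Let $S$ consist of the points $(4^{i_1}p_1,\dots,4^{i_d}p_d)$, where $p\in S_0$ and $i_1,\dots,i_d$ are non-negative integers with sum $H$. These copies of $S_0$ are disjoint, and there are $\gtrsim(H+1)^{d-1}\gtrsim\log^{d-1}(K/n)$ of them. This gives the bound on $|S|$.

Take distinct $p,q\in S$ and put $t_l=\log(q_l/p_l)$. Then $|\sum_lt_l|\le w$. Also $\max_l|t_l|\ge r/(2n)$. Within one copy this follows from the separation of $S_0$, and between two copies some $|t_l|$ exceeds $\log2$. The function $e^t-1-t$ is non-negative, and it is at least $s^2/3$ when $|t|\ge s$ and $s\in[0,1]$. Therefore
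\[
g_p(q)=\frac1d\sum_le^{t_l}\ge1-\frac wd+\frac{r^2}{12dn^2}=1+\frac{c^2}{24d}\,n^{-2d/(d+1)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:info}
Let $\eps\le1/16$ and $\delta\le1/4$. Let $p_1,\dots,p_M$ be arms with $g_{p_i}(p_j)\ge1+32\eps$ for all $i\ne j$. For $\theta\in\{-1,1\}^M$ consider the Bernoulli problem with means
\[
f_\theta(x)=\frac34\wedge\min_{i\le M}\Big(\frac12+2\eps\theta_i+\frac{g_{p_i}(x)-1}8\Big).
\]
Any strategy that is $(\eps,\delta)$-PAC on all these problems uses, on one of them, $\gtrsim M\log(M/\delta)/\eps^2$ samples in expectation.
\end{lemma}

\begin{proof}
Each $f_\theta$ is concave, takes values in $[1/4,3/4]$, and satisfies $f_\theta(p_i)=1/2+2\eps\theta_i$. Let $\hat\theta$ be the vector of labels given to $p_1,\dots,p_M$, and let $\hat T$ be the number of samples. Then $\PP_\theta(\hat\theta=\theta)\ge1-\delta$ for all $\theta$.

Let $E$ be the set of the $M2^{M-1}$ pairs $(\theta,i)$ with $\theta_i=-1$, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. For $(\theta,i)\in E$ we have $0\le f_{\theta^i}(x)-f_\theta(x)\le4\eps$. The difference is zero unless $i$ is the unique minimiser in the definition of $f_\theta(x)$. So for given $\theta$ and $x$ it is non-zero for at most one $i$. Write $\kl$ for the Bernoulli relative entropy and recall that $\kl(p,q)\le(p-q)^2/(q(1-q))$. We obtain, for every $x$,
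\[
\sum_{i:\theta_i=-1}\kl\big(f_\theta(x),f_{\theta^i}(x)\big)\le86\eps^2 .
\]
The chain rule and the data processing inequality then give
\begin{equation}\label{eq:kl}
\sum_{i:\theta_i=-1}\kl\big(\PP_\theta(\hat\theta=\theta),\PP_{\theta^i}(\hat\theta=\theta)\big)\le86\eps^2\,\EE_\theta[\hat T].
\end{equation}

Let $\bar p$ and $\bar q$ be the averages over $E$ of the two probabilities in \eqref{eq:kl}. Then $\bar p\ge3/4$ and $\bar q\le\delta$. For a fixed $\theta'$, the events $\{\hat\theta=\theta\}$ with $\theta\neq\theta'$ are disjoint and have total $\PP_{\theta'}$-probability at most $\delta$. Hence $\bar q\le2^M\delta/|E|=2\delta/M$, and so $\bar q^2\le2\delta^2/M\le\delta/M$. Since $\bar q\le1/4$,
\[
\kl(\bar p,\bar q)\ge\tfrac34\log(1/\bar q)-\log2\ge\tfrac14\log(1/\bar q)\ge\tfrac18\log(M/\delta).
\]
Summing \eqref{eq:kl} over $\theta$ and using the joint convexity of $\kl$ yields $\frac M{16}\log(M/\delta)\le86\eps^2\max_\theta\EE_\theta[\hat T]$.
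\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eps_0=c_1/32$ and $n=\lfloor K/2\rfloor\wedge\lfloor(\eps_0/\eps)^{(d+1)/(2d)}\rfloor\ge1$. The set $S$ of Lemma~\ref{lem:points} satisfies the assumption of Lemma~\ref{lem:info}. We have $n^{d/(d+1)}\asymp\bK\wedge\eps^{-1/2}$, $K/n\ge2$ and $(K/n)^{d/(d+1)}\ge\bK\sqrt\eps$. By \eqref{eq:m}, $M=|S|\gtrsim m^{d-1}$. As $M\ge1$ and $\delta\le1/4$, this also gives $\log(M/\delta)\gtrsim\log(m/\delta)$.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Let $\tau\in\R$, $\eps\in(0,1]$ and $\delta\le1/4$. Then \GCTB{} always uses $\lesssim m^{d-1}\log(m/\delta)/\eps^2$ samples, and $\PP(R>3\eps)\le\delta$ on every problem in $\Bc$.
\end{proposition}

Since $m(\eps/3)\le\sqrt3\,m(\eps)$, running \GCTB{} with precision $\eps/3$ gives the upper bound of Theorem~\ref{thm:conf}, in fact for all $\eps\le1$. Steps 1 and 2 below analyse \Probe. Steps 3 and 4 analyse \Hull. Step 5 counts the open boxes and concludes.

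\subsubsection*{Step 1: Proof of Lemma~\ref{lem:cut}}

We use induction on the dimension $n\le d+1$ of the linear span $W$ of $\{\tilde y:y\in\supp\rho\}$, with a constant $\kappa_n$ for each $n$. If $n=1$ the support is one point $y$, and we take $z_1=y$, $a_1=1$, $Y_1=\{y\}$ and $\kappa_1=1/2$.

Let $n\ge2$ and identify $W$ with $\R^n$. Let $\eta>0$ be small, depending only on $n$. Below, the constants in $O(\eta)$ depend only on $n$. Partition the unit sphere into $J=J(n,\eta)$ cells of diameter at most $\eta$, and put $\alpha=1/(2nJ)$.

Suppose that some set of mass at least $\alpha$ has lifts that do not span $W$. Then we condition $\rho$ on this set and apply the induction hypothesis, which gives the lemma with the constant $\alpha\min_{n'<n}\kappa_{n'}$. So we may assume that
\begin{equation}\label{eq:span}
\text{every subset of $\supp\rho$ of mass at least $\alpha$ contains $n$ affinely independent points.}
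\end{equation}

\emph{Radial isotropic position.} We include the standard argument. Consider $\Phi(A)=\sum_y\rho(y)\log|A\tilde y|$ on matrices of determinant $1$. By \eqref{eq:span}, finiteness of the support and compactness of the sphere, there is $\gamma>0$ such that $\rho\{y:|\ip w{\tilde y}|<\gamma\}<\alpha$ for every unit vector $w$. If $w$ is a top right singular vector of $A$, then $|A\tilde y|\ge\|A\|\,|\ip w{\tilde y}|$. We always have $|A\tilde y|\ge\|A\|^{-(n-1)}|\tilde y|$. Thus $\Phi(A)\ge(1-n\alpha)\log\|A\|-C_\rho$ for a constant $C_\rho$, and $\Phi$ has a minimiser $A$.

Put $v_y=A\tilde y/|A\tilde y|$. Differentiating $\Phi(e^{sH}A)$ at $s=0$ gives $\sum_y\rho(y)\ip{v_y}{Hv_y}=0$ for every $H$ of trace zero. Hence $\sum_y\rho(y)v_yv_y^\top=I/n$.

\emph{Heavy cells.} Call a cell heavy if the points $y$ with $v_y$ in that cell have mass at least $\alpha$. The other cells have total mass at most $1/(2n)$. For every unit vector $w$ we have $\sum_y\rho(y)\ip w{v_y}^2=1/n$, so some $v_y$ in a heavy cell satisfies $\ip w{v_y}^2\ge1/(2n)$. We can therefore choose $y_1,\dots,y_n$ successively so that each $v_{y_i}$ is in a heavy cell and at distance at least $(2n)^{-1/2}$ from the span of the previous ones. The matrix $V$ with columns $v_{y_i}$ has unit columns and $|\det V|\ge(2n)^{-n/2}$. So $\|V^{-1}\|$ is bounded in terms of $n$ alone, independently of $\eta$.

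Let $Y_i$ be the set of $y$ such that $v_y$ is in the cell of $v_{y_i}$. Its mass is at least $\alpha$. Let $U=cV^{-1}A$ with $c>0$. Then $U\tilde y_i$ is a positive multiple of $e_i$, and
\begin{equation}\label{eq:cluster}
U\tilde y\text{ is a positive multiple of a vector }e_i+O(\eta),\qquad\text{for every }y\in Y_i .
\end{equation}
Let $\ell$ be the linear form on $\R^n$ such that $\ell(U\tilde y)=1$ for all $y\in\supp\rho$. All the $\ell(e_i)$ are positive. We choose $c$ and the numbering so that $\ell(e_1)=\max_i\ell(e_i)=1$.

\emph{The lattice is fine in these coordinates.} For $y\in Y_1$, \eqref{eq:cluster} and $\ell(U\tilde y)=1$ give $U\tilde y=e_1+O(\eta)$. By \eqref{eq:span}, $Y_1$ contains $n$ affinely independent points. Their affine combinations with integer coefficients belong to $\Z^d$. The map $z\mapsto U\tilde z$ sends these combinations to an affine lattice of full rank in the hyperplane $\{\ell=1\}$, with a basis of vectors of length $O(\eta)$. Consequently every point of $\{\ell=1\}$ is within $O(\eta)$ of $U\tilde z$ for some $z\in\Z^d$ with $\tilde z\in W$.

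\emph{The simplex.} Let $q_j=e_j+(1,\dots,1)$ and $a_j=\ell(q_j)\in[1,n+1]$. Approximating $q_j/a_j$, we find $z_j\in\Z^d$ with
\[
a_jU\tilde z_j=q_j+O(\eta).
\]
For small $\eta$ this vector has positive coordinates. So $\tilde z_j$ is a positive combination of $\tilde y_1,\dots,\tilde y_n$, and $z_j\in\conv(\supp\rho)$. The vectors $e_j$ and $(q_i)_{i\ne j}$ form a basis of $\R^n$, in which
\[
q_j=\frac{n+1}n\,e_j+\frac1n\sum_{i\ne j}q_i .
\]
Perturbing all these vectors by $O(\eta)$ changes the coefficients by $O(\eta)$. By \eqref{eq:cluster}, for $\eta$ small enough and every $y\in Y_j$, identity \eqref{eq:cut} holds with $t>0$, $\lambda_i>0$ and $\sum_{i\ne j}\lambda_i\le1-1/(2n)$. This completes the induction. \qed

\subsubsection*{Step 2: Proof of Proposition~\ref{prop:probe}}

The number of samples is at most $(d+1)T_1T_2$. All the points pulled or returned lie in $\Z^d\cap\conv Q$, so they are arms.

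Call a round \emph{good} if $|\hat\mu_j-\mu(z_j)|\le\kappa\eps/8$ for all $j$, and \emph{bad} otherwise. By Hoeffding's inequality we can fix $C_0$ so that, given the past, a round is bad with probability at most $p=\exp(-10\cdot2^{d+1}/\kappa)$. Since $T_1\le9r/\kappa$, the probability of at least $r/2^{d+1}$ bad rounds is at most
\[
2^{T_1}p^{r/2^{d+1}}\le e^{-r}\le\delta .
\]
Assume from now on that there are fewer than $r/2^{d+1}\le k/2^d$ bad rounds.

An entry appended in a good round has mean at least $b-\eps$. The returned point lies in the convex hull of such entries, so concavity gives (i).

For (ii), consider first a good round in which nothing is appended, and let $j$ be the chosen index. Put $D_i=a_i(b-\mu(z_i))$ and $\hat D_i=a_i(b-\hat\mu_i)$. Since $b-\hat\mu_i>\eps/2$, we have $|D_i-\hat D_i|\le\kappa\hat D_i/4$. So all the $D_i$ are positive, and
\[
D_j\ge\frac{1-\kappa/4}{1+\kappa/4}\max_iD_i>(1-\kappa)\max_iD_i .
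\]
Let $y\in Y_j$. After division by $a_j$, identity \eqref{eq:cut} writes $z_j$ as a convex combination of $y$ and the other $z_i$. Concavity of $f-b$ gives
\[
t\,(\mu(y)-b)\le-D_j+\sum_{i\ne j}\lambda_iD_i<0 .
\]
Such a round therefore halves only candidates whose mean is below $b$.

Every round halves a set that carries at least a fraction $\kappa/2$ of the weight. The final total weight is thus at most $|Q|e^{-\kappa T_1/4}\le e^{-r}$, so every candidate is halved at least $r$ times. Let $y\in Q$ satisfy $\mu(y)\ge b$. It is halved in at least $k$ good rounds. By the previous paragraph, in each of them $y\in Q^-$ and a point $z\in\conv Q^+$ is appended, so that $\ip uz\ge\ip uy$. Hence the list has at least $k$ entries, and all the $k$ entries that are kept satisfy $\ip u\cdot\ge\ip uy$. So does the returned point. \qed

\subsubsection*{Step 3: A packing lemma}

The following lemma adapts the argument of \citet{dudley}, which considers a point plus its normal vector, to approximate normals and to thin boxes.

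\begin{lemma}\label{lem:pack}
Let $\gamma>0$, $k\in[d]$, and let $s_l,c_l>0$ for $l\ne k$. Consider a finite family of pairs $(w_j,u_j)\in\R^d\times\R^d$ such that:
\begin{itemize}
\item[(a)] $\ip{u_i}{w_j-w_i}\le8\gamma$ for all $i,j$;
\item[(b)] $|\ip{u_i}{w_j-w_i}|\vee|\ip{u_j}{w_j-w_i}|\ge\gamma$ for all $i\ne j$;
\item[(c)] all the $u_j$ have the same $k$-th coordinate, and $|w_{j,l}|\le s_l$ and $|u_{j,l}|\le c_l$ for $l\ne k$.
\end{itemize}
Then the family has $\lesssim\prod_{l\ne k}\big(1+\sqrt{s_lc_l/\gamma}\big)$ members.
\end{lemma}

\begin{proof}
For $l\ne k$, multiply coordinate $l$ of each $w_j$ by $\sqrt{c_l/s_l}$ and divide coordinate $l$ of each $u_j$ by the same number. The products $\ip{u_i}{w_j}$ are unchanged, and both coordinates are now bounded by $\sqrt{s_lc_l}$. Let a prime denote deletion of coordinate $k$. Adding (a) for $(i,j)$ and for $(j,i)$ gives $\ip{u_i'-u_j'}{w_i'-w_j'}\ge-16\gamma$, and hence
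\[
|w_i'-w_j'|^2+|u_i'-u_j'|^2\le|(w_i'+u_i')-(w_j'+u_j')|^2+32\gamma .
\]
Cover the range of $w'+u'$ by $\lesssim\prod_{l\ne k}(1+\sqrt{s_lc_l/\gamma})$ sets of diameter $\sqrt\gamma$. The pairs $(w_j',u_j')$ that correspond to one such set have diameter at most $\sqrt{33\gamma}$. We split them into $\lesssim1$ classes of diameter at most $\sqrt\gamma/2$.

Within a class, the scalar product of a difference of $u$'s with a difference of $w$'s is at most $\gamma/4$ in absolute value. Fix a member $(w_0,u_0)$ of the class and put $t_j=\ip{u_0}{w_j-w_0}$. By (a), $t_j\le8\gamma$ and $t_j\ge\ip{u_j}{w_j-w_0}-\gamma/4\ge-9\gamma$. By (b), $|t_i-t_j|\ge3\gamma/4$ for $i\ne j$. So a class has at most $24$ members.
\end{proof}

\subsubsection*{Step 4: Proof of Proposition~\ref{prop:hull}}

\emph{Correctness.} Suppose that all calls succeed. By (i) and concavity, $f\ge b-\eps$ on $P$. By (ii), no candidate of mean at least $b$ is ever discarded. At the end, $Q\subset P$ in exact mode, and $Q$ is within distance $\eps$ of $P$ in approximate mode. Using \eqref{eq:lip} in the second case, $\mu\ge b-2\eps$ on the output.

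The two counts below use only the fact that a returned point is a lattice point of the current $\conv Q$. In particular, after a step in direction $u$, all remaining candidates and all points added later satisfy $\ip u\cdot\le h_P(u)$, so $h_P(u)$ never changes again.

\emph{Exact mode.} The space $\aff(P\cup Q)$ never grows. A pair of steps $\pm v$ either adds a point, which increases $\dim P$, or confines $Q$ to the hyperplane orthogonal to $v$ through $P$, which decreases $\dim\aff(P\cup Q)$. So after at most $d$ such pairs we have $Q\subset\aff P$, and $\aff P$ is fixed from then on.

Consider a later step, with vectors $v$ and $u$. If it adds no point, it deletes every candidate with $\ip v\cdot>h_P(v)$, by the choice of $u$. Each step thus adds a point of $B$ or deletes a candidate, and the algorithm terminates. Let $P_\infty$ be the final polytope.
\begin{itemize}
\item If the step adds a point $x$, then $x$ maximises $\ip u\cdot$ over $P_\infty$. Since $\ip u\cdot$ is injective on $B$, $x$ is a vertex of $P_\infty$. Different steps add different points.
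\item If the step adds no point, the inequality $\ip v\cdot\le h_P(v)$ remains valid for $P_\infty$ and defines one of its facets. No remaining candidate violates it, so different steps give different facets.
\end{itemize}
It remains to count the vertices and facets of $P_\infty$. Let $r=\dim P_\infty$. If $r\le1$ there are at most four. If $r\ge2$, some projection on $r$ coordinates is injective on $\aff P_\infty$. It maps $P_\infty$ to a lattice polytope in $\R^r$ of positive volume at most $|B|$. Fact~\ref{fact:faces} bounds the count by $\lesssim|B|^{(r-1)/(r+1)}\le|B|^{(d-1)/(d+1)}$.

\emph{Approximate mode.} Let $s=\eps\vee\min_ls_l$. After permuting coordinates, $B\subset[0,s]\times[0,1]^{d-1}$. The distance $D$ never increases and is at most $d$. We group the steps into phases. A phase consists of the steps with $D\in(\eta,2\eta]$, where $\eta\in\{\eps,2\eps,4\eps,\dots\}$ and $\eta<d$.

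Fix a phase and let $P_*$ be the polytope at its start. For a step $j$ of the phase, let $y_j$ and $u_j$ be the chosen candidate and direction, and let $P_j$ and $P_{j+1}$ be the polytopes before and after the step. The step has type 1 if $h_{P_{j+1}}(u_j)\ge h_{P_j}(u_j)+\eta/2$, and then we let $w_j$ be the added point. Otherwise it has type 2, and we let $w_j=y_j$.

Each $w_j$ lies in the convex hull of the candidates present at the start of the phase, so it is within distance $2\eta$ of $P_*$. Also $\ip{u_i}{w_i}\ge h_{P_*}(u_i)$. Hence, for all steps $i,j$ of the phase,
\begin{equation}\label{eq:a}
\ip{u_i}{w_j-w_i}\le2\eta .
\end{equation}
If $i<j$ both have type 1, then $w_i\in P_j$, so $\ip{u_j}{w_j-w_i}\ge\eta/2$. If both have type 2, then $w_j$ survived step $i$, so
\[
\ip{u_i}{w_j}\le h_{P_{i+1}}(u_i)<h_{P_i}(u_i)+\eta/2<\ip{u_i}{w_i}-\eta/2 .
\]
Thus, within each type, condition (b) holds with $\eta/2$ in place of $\gamma$. We split each type further to obtain condition (c).
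\begin{itemize}
\item Consider the steps with $\max_{l\ge2}|u_{j,l}|<s$. They have $u_{j,1}=\pm1$. For each sign, Lemma~\ref{lem:pack} with $k=1$, $\gamma=\eta/2$ and $c_l=s$ bounds their number by $\lesssim(1+\sqrt{s/\eta})^{d-1}$.
\item Classify the other steps by an index $k\ge2$ with $|u_{j,k}|\ge s$, by the sign of $u_{j,k}$, and by the power of two $\sigma$ with $|u_{j,k}|\in(\sigma/2,\sigma]$. There are $\lesssim\log(2/s)$ classes. In one class, replace $u_j$ by $u_j/|u_{j,k}|$. By \eqref{eq:a}, Lemma~\ref{lem:pack} applies with $\gamma=\eta/(2\sigma)$ and $c_l=2/\sigma$. The class has $\lesssim(1+\sqrt{s/\eta})\,\eta^{-(d-2)/2}$ members.
\end{itemize}
Since $\eps\le s\le1$ and $\eps\le\eta<d$, we have $1+\sqrt{s/\eta}\lesssim\eta^{-1/2}$ and $1+\sqrt{s/\eta}\lesssim(s/\eps)^{1/3}\eta^{-1/6}$. So the number of steps in the phase is
\[
\lesssim\log(2/s)\,(s/\eps)^{1/3}\,\eta^{-1/6}\,\eps^{-(d-2)/2}.
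\]
Summing over $\eta$ gives $\lesssim s^{1/3}\log(2/s)\,\eps^{-(d-1)/2}\lesssim s^{1/4}\eps^{-(d-1)/2}$. The last quantity is at least $1$, so it also covers the initial call. \qed

\subsubsection*{Step 5: Proof of Proposition~\ref{prop:upper}}

At most $N$ calls are made, each on at most $|G|^d$ candidates. We have $|G|\lesssim m^3$ by \eqref{eq:m} and \eqref{eq:net}. Indeed, if $\eps\le\bK^{-2}$ then $m\gtrsim K^{2/3}$, and otherwise $m\gtrsim\eps^{-1/2}\vee\log K$. The bound on the number of samples now follows from Proposition~\ref{prop:probe}.

With probability at least $1-\delta$ every call that is made succeeds, and we work on this event. Each interval $\Range(Q,b)$ then has two properties:
\begin{itemize}
\item it contains $y_d$ for every $y\in Q$ with $\mu(y)\ge b$;
\item each of its elements is the last coordinate of a point of $\conv Q$ at which $f\ge b-\eps$, namely a point of the segment $[x^-,x^+]$.
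\end{itemize}

\emph{The labels.} Suppose for now that the cap $N$ does not interrupt the algorithm. In a box labelled $-1$ without running \Hull, the first property shows that all points of $G^d$ have mean below $\tau+\eps$. In a box labelled $+1$ without running \Hull, the second property gives $f\ge\tau-\eps$ at the corners, and hence on the whole box. Open boxes are covered by Proposition~\ref{prop:hull}. By \eqref{eq:net}, every arm labelled $-1$ has mean at most $\tau+2\eps$, and every arm labelled $+1$ has mean at least $\tau-3\eps$. So $R\le3\eps$.

\emph{The open boxes.} It remains to show that the uncapped algorithm requests $\lesssim m^{d-1}$ calls, which fixes $C_1$. The first stage requests $\lesssim(\log K)^{d-1}\lesssim m^{d-1}$ calls. For the last stage we count cells along the boundary of a convex set; see \citet{bf} for sharp counts of this kind on regular grids.

Let $\mathcal C=\{f\ge\tau\}$, a compact convex set, and let $B_j=A\times I$ be open. Since $\conv I$ meets $J_A^{\rm out}$, the second property shows that $\conv B_j$ meets $\mathcal C$. Since an endpoint of $I$ lies outside $J_A^{\rm in}$, the first property shows that a corner $p$ of $B_j$ lies outside $\mathcal C$. Choose $v$ with $\ip vx<\ip vp$ for all $x\in\mathcal C$, and $\sigma\in\{-1,1\}^d$ with $\sigma_lv_l\ge0$ for all $l$. Call $\sigma$ the sign of $B_j$.

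For any integer $t\ge1$, every $x\in\conv B_{j+t\sigma}$ satisfies $\sigma_l(x_l-p_l)>0$ for all $l$, so $x\notin\mathcal C$. Hence $B_{j+t\sigma}$ is not open. Each line $j+\Z\sigma$ of indices therefore contains at most one open box of sign $\sigma$. At most $d(2t+1)^{d-1}$ such lines meet $\{\|j\|_\infty\le t\}$. Summing over $\sigma$, for every integer $t\ge0$,
\begin{equation}\label{eq:open}
\#\{j:\ B_j\text{ is open},\ \|j\|_\infty\le t\}\lesssim(1+t)^{d-1}.
\end{equation}

\emph{The total number of calls.} By \eqref{eq:scale}, $|B_j|\lesssim K^d2^{-\|j\|_\infty}$. By Proposition~\ref{prop:hull} and the choice of mode, the number of calls on $B_j$ is
\[
\lesssim\big(\eps^{-1/2}\wedge\bK\,2^{-\|j\|_\infty/(d+1)}\big)^{d-1}.
\]
Let $m_0=\bK\wedge\eps^{-1/2}$ and $t_0=\lceil(d+1)\log_2(1\vee\bK\sqrt\eps)\rceil$. Since $(d-1)/(d+1)\ge1/3$, the last expression is at most $m_0^{d-1}2^{-(\|j\|_\infty-t_0)_+/3}$. By \eqref{eq:open} and \eqref{eq:m}, the total over the open boxes is
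\[
\lesssim m_0^{d-1}\sum_{t\ge0}(1+t_0+t)^{d-1}2^{-t/3}\lesssim\big(m_0(1+t_0)\big)^{d-1}\lesssim m^{d-1}.
\]
This proves Proposition~\ref{prop:upper}, and with Proposition~\ref{prop:lower} it proves Theorem~\ref{thm:conf}. \qed

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

We first pass from fixed confidence to fixed budget without losing a logarithm, and then compute the resulting rate.

\begin{lemma}\label{lem:convert}
Let $F:(0,1]\to(0,\infty)$ be continuous, with $\eps^2F(\eps)$ non-increasing. Let $\eps_T$ be the smallest $\eps\in(0,1]$ with $F(\eps)\le T$, and $\eps_T=1$ if there is none. Suppose that a class of problems satisfies, for some $C\ge1$ and $\eps_0>0$:
\begin{itemize}
\item[(a)] $N^*(\eps,1/4)\ge F(\eps)/C$ for all $\eps\le\eps_0$;
\item[(b)] for every real threshold, $\eps\le1$ and $\delta\le1/4$, some $(\eps,\delta)$-PAC strategy never uses more than $CF(\eps)\log(1/\delta)$ samples.
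\end{itemize}
Then its minimax expected regret is of order $\eps_T$, up to constants that depend on $C$ and $\eps_0$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Suppose that a strategy with budget $T$ has expected regret at most $r>0$ on the class. By Markov's inequality it is $(4r,1/4)$-PAC. If $4r\le\eps_0\wedge C^{-1/2}$, then $T\ge F(4r)/C\ge F(4r\sqrt C)$, so $\eps_T\le4r\sqrt C$. Otherwise $r$ is bounded below by a constant, while $\eps_T\le1$.

\emph{Upper bound.} Use the fixed budget form of Section~\ref{sec:grid} with the strategies given by (b). Since $F(2^i\eps)\le4^{-i}F(\eps)$, it uses at most $C'F(\eps)$ samples, where $C'\ge1$ depends only on $C$.

Suppose that both runs at scale $i$ have regret at most $\eps_{(i)}$. Then a decision $+1$ at this scale implies $\mu(x)\ge\tau$, a decision $-1$ implies $\mu(x)\le\tau$, and every arm with $|\mu(x)-\tau|>2\eps_{(i)}$ is decided. If this happens at scale $i$ and at all larger scales, then $R\le2\eps_{(i)}$. Hence
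\[
\PP(R>2\eps_{(i)})\le2\sum_{i'\ge i}4^{-i'-1}\le4^{-i}.
\]
At the largest scale $2\eps_{(i)}>1\ge R$. Integrating the tail gives $\EE[R]\le2\eps+\sum_i2\eps_{(i)}4^{-i}\le6\eps$.

If $\sqrt{C'}\eps_T<1$, take $\eps=\sqrt{C'}\eps_T$, so that $C'F(\eps)\le F(\eps_T)\le T$. Otherwise the bound $R\le1$ is enough.
\end{proof}

By Propositions~\ref{prop:lower} and~\ref{prop:upper}, the lemma applies to $\Bc$ with $F(\eps)=m^{d-1}\log(m)/\eps^2$. Note that $F(\bK^{-2})\asymp\bK^{d+3}\log K=T_K$. We evaluate $\eps_T$ in three ranges.

\paragraph{Case 1: $T\ge F(\bK^{-2})$.} Here $\eps_T\le\bK^{-2}$, so $m(\eps_T)\asymp\bK$ and $\eps_T\asymp\sqrt{\bK^{d-1}\log K/T}$.

\paragraph{Case 2: $F(1)\le T<F(\bK^{-2})$.} Put $m=m(\eps_T)$ and $x=\bK\sqrt{\eps_T}\ge1$. Then
\[
T=\eps_T^{-(d+3)/2}\log^{d-1}(1+x)\log m,\qquad\frac{T_K}T=\frac{x^{d+3}}{\log^{d-1}(1+x)}\cdot\frac{\log K}{\log m}.
\]
Since $\eps_T^{-1/2}\lesssim m$, we have $m\lesssim T\lesssim m^{d+4}$, and so $\log m\asymp\log T$. Since $\bK/x\lesssim m\le\bK$, we have $1\le\log K/\log m\lesssim\log(1+x)$. Hence $x^{d+2}\lesssim T_K/T\lesssim x^{d+4}$, and $\log(1+x)\asymp\log(e+T_K/T)$. Substituting in the first identity,
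\begin{equation}\label{eq:rate}
\eps_T\asymp\left(\frac{\log T\,\log^{d-1}(e+T_K/T)}T\right)^{2/(d+3)} .
\end{equation}

\paragraph{Case 3: $2\le T<F(1)$.} Here $\eps_T=1$. Since $m(1)\asymp\log K$, we have $T/\log T\lesssim(\log K)^{d-1}$ and $\log(e+T_K/T)\gtrsim\log K$. So the right side of \eqref{eq:rate} is $\gtrsim1$.

\medskip
The two expressions in Theorem~\ref{thm:budget} have the same order $\bK^{-2}$ when $T\asymp T_K$, so the transition can be placed at $T_K$. This proves the theorem. \qed

\section{The $\beta$-H\"older continuous case: proof of Theorem~\ref{thm:holder}}\label{app:holder}

In this section constants may depend on $d$, $\beta$ and $L$. We check the assumptions of Lemma~\ref{lem:convert} with $F(\eps)=\eps^{-(d+3)/2}\log(2/\eps)$, for which $\eps_T\asymp(\log T/T)^{2/(d+3)}$.

\paragraph{Lower bound.} Let $\eps\le\eps_0=c_1/32$. Apply Lemma~\ref{lem:points} with $n=\lfloor(\eps_0/\eps)^{(d+1)/(2d)}\rfloor$ and $K=2n$, and divide the points by $2n$. The numbers $g_p(q)$ are unchanged. We obtain $M\gtrsim\eps^{-(d-1)/2}$ points of $[1/2,1]^d$ that satisfy the assumption of Lemma~\ref{lem:info}. The functions $f_\theta$ are $\frac14$-Lipschitz for $\|\cdot\|_\infty$, so they belong to the class. The proof of Lemma~\ref{lem:info} does not use that the set of arms is finite, and it gives (a).

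\paragraph{Upper bound.} Let $K=2+\lceil(L/\eps)^{1/\beta}\rceil$, and identify $[1,K]^d$ with $[0,1]^d$ by an affine map in each coordinate. We take for $f$ the mean function itself. Each point will receive the label of a nearest grid point, whose mean differs from its own by at most $\eps$.

Use the dyadic boxes of Section~\ref{sec:grid}. Along a chord of length $\lambda(I)$ parallel to an axis, $f$ now varies by at most
\[
s(I)=1\wedge L\big(\lambda(I)/(K-1)\big)^\beta .
\]
By the same comparison of slopes as before, \eqref{eq:lip} holds on $B_j$ with $s_l=s(I_{j_l})$, in the coordinates $s_l(x_l-\min I_{j_l})/\lambda(I_{j_l})$. By \eqref{eq:scale}, $\min_ls_l\lesssim2^{-\beta\|j\|_\infty}$.

Run \Hull{} in approximate mode at level $\tau$ on every box, with all its grid points as candidates, and label a grid point $+1$ exactly when it is in the output. There are $\lesssim\log^d(2/\eps)$ boxes. By Proposition~\ref{prop:hull} the total number of calls is at most a deterministic number
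\[
N\lesssim\eps^{-(d-1)/2}\Big(\sum_{j\in\Z^d}2^{-\beta\|j\|_\infty/4}+\eps^{1/4}\log^d(2/\eps)\Big)\lesssim\eps^{-(d-1)/2}.
\]
Give each call the confidence parameter $\delta/N$. It then uses $\lesssim\eps^{-2}\log(1/(\eps\delta))$ samples, and $R\le3\eps$ with probability at least $1-\delta$. Replacing $\eps$ by $\eps/3$ gives (b). \qed

\section{Supplementary discussion}

\paragraph{Constants and computation.} Our results concern the number of samples in fixed dimension. The constants that come from Lemma~\ref{lem:cut} and Fact~\ref{fact:doignon} grow at least exponentially with $d$. We have not tried to optimise them, nor the running time.

\paragraph{Finding one arm.} With $u=0$ and $Q=[K]^d$, Proposition~\ref{prop:probe} finds an arm of mean at least $\tau-\eps$, whenever an arm of mean at least $\tau$ exists, from $\lesssim\eps^{-2}\log(K/\delta)$ samples. The polynomial factor in Theorem~\ref{thm:conf} is therefore entirely the cost of describing the boundary of the level set. This contrasts with the unimodal case of \citet{cmc20}, where finding a first arm above the threshold is the hard part.

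\end{document}
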